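\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Pseudo-Contractive Denoisers Beyond Variational Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-and-play methods can be made to converge with pseudo-contractive denoisers, which need not come from any regularizer. This paper proves that this freedom yields recovery guarantees that variational models cannot match, as soon as one prior has to serve two forward operators. For any two distinct inpainting masks of equal size, we construct a compact signal set that one pseudo-contractive denoiser recovers stably, under both masks and from every initialization. On the same set, every coercive regularizer, convex or not, has a local minimizer at constant relative distance from one of the signals. Hence every bounded conservative denoiser, including the exact MMSE denoiser, has a spurious fixed point. The gap persists for random signals and masks. Under stratified sampling of half the pixels, the plug-and-play error tends to zero with the noise, while every convex regularizer has relative mean squared error at least $1/9$, in every dimension. Under independent sampling at any fixed rate, the lower bound is of order $1/\log^2 d$ in dimension $d$.
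\end{abstract}

\section{Introduction}\label{sec1}

An inverse problem asks for a signal $x\in\R^d$ given the measurements
\begin{equation}
f=Kx+\xi,
\end{equation}
where $K$ is a linear operator and $\xi$ is noise. The variational method chooses a regularizer $F$ and a weight $\mu>0$, and minimizes the energy
\begin{equation}\label{energy}
F(u)+G(u),\qquad G(u)=\frac{\mu}{2}\|Ku-f\|^2 .
\end{equation}
Plug-and-play (PnP) methods \cite{venkat} replace the step that involves $F$ by a denoiser $D$, and reuse this denoiser for many operators $K$. Forward-backward splitting (FBS) seeks a fixed point of $D\circ(I-\lambda\nabla G)$, and half-quadratic splitting (HQS) seeks one of $D\circ\mathrm{Prox}_{G/\beta}$.

In this paper $K=K_\Omega$ is the restriction to a \emph{mask} $\Omega\subset\{1,\dots,d\}$. This is inpainting, or subsampling in any fixed orthonormal basis. Both splittings then lead to the operator
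\begin{equation}\label{T}
T(u)=D\big(u-\theta K^\T(Ku-f)\big),
\end{equation}
with $\theta=\lambda\mu$ for FBS and $\theta=\mu/(\mu+\beta)$ for HQS. We take $\theta\in(0,1)$.

Following Wei, Chen and Li \cite{wei}, convergence theories for PnP can be sorted into two classes.

In the first class the denoiser is \emph{conservative}, that is, a gradient field, and the algorithm descends an energy. Sreehari et al.\ \cite{sreehari} used proximal maps of convex functions. Cohen et al.\ \cite{cohen} and Hurault et al.\ \cite{hurault1,hurault2} learned potentials with neural networks, and showed that convexity is not needed for convergence to a critical point. The minimum mean squared error (MMSE) denoiser is also of this kind \cite{gribonval}.

In the second class there is no energy, and convergence follows from an operator inequality. Buzzard et al.\ \cite{buzzard} assumed non-expansiveness, Ryu et al.\ \cite{ryu} assumed a contractive residual, and Pesquet et al.\ \cite{pesquet} learned resolvents of maximally monotone operators. Wei, Chen and Li \cite{wei} weakened the assumption to pseudo-contractiveness and used the Ishikawa process \cite{ishikawa}. Their condition involves only the symmetric part of the Jacobian, and leaves the antisymmetric part free. Later work penalizes the antisymmetric part in order to return to the first class \cite{coco}.

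The basic question behind this division is whether the second class can solve a problem that the first cannot. Reehorst and Schniter \cite{reehorst} observed that a denoiser with an asymmetric Jacobian is not the gradient step of any regularizer. This does not prevent some other regularizer from reconstructing equally well. The lower bounds for convex penalties in \cite{celentano,tan} concern a single random operator, and take Bayesian methods as the benchmark. Closest in spirit, Liu \cite{liu} studied the obstruction to reproducing the posterior means at two noise levels with one regularizer. We know of no earlier theorem that separates convergent PnP from all convex regularizers in reconstruction error, or from all nonconvex ones in any sense.

\textbf{Contributions.} We answer the question affirmatively, with no restriction on the form or computational cost of the competing regularizer.
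\begin{itemize}
\item For any two distinct masks of equal size, one pseudo-contractive denoiser stably recovers a signal set on which every coercive regularizer has a spurious local minimizer (Theorem \ref{thmtwo}). All constants are absolute. A single operator never gives such a gap (Proposition \ref{propone}).
\item On this set every bounded conservative denoiser has a spurious PnP fixed point (Corollary \ref{corcons}).
\item For random signals and masks, PnP is stable while the mean squared error of every convex regularizer stays bounded away from zero, even without noise (Theorems \ref{thmstrat} and \ref{thmiid}).
\end{itemize}

The mechanism is the difference between monotonicity and cyclic monotonicity \cite{rockafellar}. Excluding a potential by a cycle of strict improvements is a classical idea in revealed preference \cite{ville,gale} and in potential games \cite{monderer}. Our stability estimate adapts the source condition argument for convex regularization \cite{burger,grasmair}. The new steps are the signal models, and a cycle argument that applies to arbitrary nonconvex energies with any number of missing pixels.

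Section \ref{sec2} builds denoisers from certificates. Section \ref{sec3} gives the obstruction for variational models. Section \ref{sec4} states the separation theorems, and Section \ref{sec5} concludes. All proofs are in the Appendix.

\section{Pseudo-contractive denoisers}\label{sec2}

Let $\|\cdot\|$ be the Euclidean norm. We use two properties of a map $D:\R^d\to\R^d$.
\begin{itemize}
\item Firmly non-expansive $D$: \ $\|D(u)-D(u')\|^2\le\ip{D(u)-D(u')}{u-u'}$ for all $u,u'$.
\item Pseudo-contractive $D$: \ $\ip{D(u)-D(u')}{u-u'}\le\|u-u'\|^2$ for all $u,u'$.
\end{itemize}
The first implies non-expansiveness, which implies the second. Our denoisers have the first property, so the results also hold for every class in between.

The Ishikawa process for \eqref{T} is
\begin{equation}\label{ish}
y^k=(1-\beta_k)u^k+\beta_kT(u^k),\qquad u^{k+1}=(1-\alpha_k)u^k+\alpha_kT(y^k).
\end{equation}
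We only assume $\alpha_k,\beta_k\in[0,1]$ and $\sum_k\alpha_k=\infty$. This covers PnPI-FBS and PnPI-HQS from \cite{wei}, and the plain iteration $u^{k+1}=T(u^k)$.

\begin{definition}\label{defrec}
Let $S\subset\R^d$ and let $\mathcal O$ be a family of masks. \emph{PnP recovers $S$ under $\mathcal O$ with constant $C_0$} if there are firmly non-expansive denoisers $D_\beta$, $\beta>0$, such that for $D=D_\beta$ the following hold.
\begin{itemize}
\item For all $\Omega\in\mathcal O$, $f$ and $\theta$, the map $T$ has a unique fixed point $\hat u$, and \eqref{ish} converges to it from every $u^0$.
\item If $f=K_\Omega x+\xi$ with $x\in S$ and $\|\xi\|\le\sigma$, and $\beta\theta=1/\sigma$, then $\|\hat u-x\|\le C_0\sigma$.
\end{itemize}
When the pixels are divided into blocks, \emph{blockwise} recovery means the same with each of these two norms replaced by its maximum over the blocks.
\end{definition}

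The denoiser does not depend on the mask. Lemma \ref{lemcert} reduces its construction to inequalities between pairs of signals.

\begin{lemma}[proof in the Appendix]\label{lemcert}
Suppose that every $x\in S$ has a subspace $V_x\subset\R^d$ and \emph{certificates} $v(x,\Omega)\in\R^d$, $\Omega\in\mathcal O$, with the following properties for some $Q,\Lambda\ge0$ and $\kappa,\tau>0$.
\begin{itemize}
\item[(C1)] $v(x,\Omega)$ vanishes outside $\Omega$ and has norm at most $Q$.
\item[(C2)] $\|z\|\le\Lambda\|K_\Omega z\|$ for all $z\in V_x$ and $\Omega\in\mathcal O$.
\item[(C3)] For all $x,x',\Omega,\Omega'$, and all $w\perp V_x$, $w'\perp V_{x'}$ of norm at most $\tau$,
\[
\ip{v(x,\Omega)+w-v(x',\Omega')-w'}{x-x'}\ge\kappa\|x-x'\|^2 .
\]
\end{itemize}
Then PnP recovers $S$ under $\mathcal O$ with $C_0=\Lambda(1+Q)+(1+\Lambda)(1+Q)^2/(4\tau)$, and $T$ is a contraction with factor $\beta/(\beta+\kappa)$.
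\end{lemma}

\begin{remark}\label{remfin}
Suppose that $S$ has diameter $\Delta$, that (C1) holds, and that
\begin{equation}\label{margin}
\ip{v(x,\Omega)-v(x',\Omega')}{x-x'}\ge\gamma>0\qquad\text{for all }x\ne x'\text{ and all }\Omega,\Omega'.
\end{equation}
Then the lemma applies with $V_x=\{0\}$, $\Lambda=0$, $\tau=\gamma/(4\Delta)$ and $\kappa=\gamma/(2\Delta^2)$. If $D_\beta$ is applied to each of $n$ blocks, then $T$ acts separately on the blocks. So PnP recovers $S^n$ under $\mathcal O^n$ blockwise, with the same constant.
\end{remark}

\section{Limits of variational models}\label{sec3}

A \emph{regularizer} is any proper lower semicontinuous $F:\R^d\to(-\infty,\infty]$. It is \emph{coercive} if its sublevel sets are bounded, as happens whenever $F$ includes a box constraint. Local minimizers are required to have finite energy. The \emph{noiseless energy} of $(x,\Omega)$ is \eqref{energy} with $K=K_\Omega$ and $f=K_\Omega x$.

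For one operator, convex regularization recovers everything that can be recovered.

\begin{proposition}[proof in the Appendix]\label{propone}
Let $S$ be compact and let $K$ be injective on $S$. There is a convex coercive regularizer such that the minimizers of \eqref{energy} with $f=Kx$ converge to $x$ as $\mu\to\infty$, uniformly in $x\in S$.
\end{proposition}

Two operators behave differently. Consider the four signals
\begin{equation}\label{pin}
P=\{\pm(20,1),\ \pm(-1,20)\}\subset\R^2,
\end{equation}
and suppose that in each of them the pixel of modulus one is known exactly. If $F$ decreases towards the signal along each of the four lines of feasible points, then
\begin{equation}
F(-1,-1)>F(-1,1)>F(1,1)>F(1,-1)>F(-1,-1),
\end{equation}
which is impossible. Now let $R$ be the rotation by $\pi/2$. The operator $I+20R$ is strongly monotone, and at each signal its value is orthogonal to the corresponding line. Used in place of $\nabla F$, it solves all four problems, thanks to its antisymmetric part.

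When several pixels are missing, a descent path can go around any given point. The next lemma therefore replaces the four corners by products of level sets, which a path cannot avoid. It also allows any finite weight $\mu$.

\begin{lemma}[proof in the Appendix]\label{lemcycle}
Write $u=(a,b,c)$ with $a,b\in\R^n$. Let $H$ be a coercive regularizer, let $\mu>0$, and put
\[
E^1_y(u)=H(u)+\frac\mu2\|a-y\|^2,\qquad E^2_y(u)=H(u)+\frac\mu2\|b-y\|^2 .
\]
Let $\ell:\R^n\to\R$ be continuous, and let $r<s$ be such that $\ell^{-1}(r)$ and $\ell^{-1}(s)$ are nonempty and compact. Then for some $y$ one of the following holds:
\begin{itemize}
\item[(i)] $\ell(y)=r$, and $E^1_y$ has a local minimizer with $\ell(b)<s$;
\item[(ii)] $\ell(y)=s$, and $E^2_y$ has a local minimizer with $\ell(a)<s$;
\item[(iii)] $\ell(y)=s$, and $E^1_y$ has a local minimizer with $\ell(b)>r$;
\item[(iv)] $\ell(y)=r$, and $E^2_y$ has a local minimizer with $\ell(a)>r$.
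\end{itemize}
\end{lemma}

\section{The separation theorems}\label{sec4}

In all statements, $F$ and $\mu$ may depend on the signal model and on the family of masks. Like $D_\beta$ and $\theta$, they are the same for every mask in the family.

\subsection{Two masks}

Let $\Omega_1\ne\Omega_2$ have equal size. Write $u=(a,b,c)$, where $a\in\R^n$ holds the pixels in $\Omega_1\setminus\Omega_2$, $b\in\R^n$ holds those in $\Omega_2\setminus\Omega_1$, and $c$ holds the rest. The signal set consists of four spheres:
\begin{equation}\label{spheres}
S=\big\{(y,2y,0),\ (2y,4y,0),\ (3y,-y,0),\ (4y,-3y,0)\ :\ y\in\R^n,\ \|y\|=1\big\}.
\end{equation}
Every signal has norm at most $5$.

\begin{theorem}[proof in the Appendix]\label{thmtwo}
For any two distinct masks of equal size, the set \eqref{spheres} has the following properties.
\begin{itemize}
\item[(a)] PnP recovers $S$ under $\{\Omega_1,\Omega_2\}$ with an absolute constant.
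\item[(b)] For every coercive regularizer $F$ and every $\mu>0$, there are $x\in S$ and $j\in\{1,2\}$ such that the noiseless energy of $(x,\Omega_j)$ has a local minimizer $u$ with $\|K_{\Omega_j^c}(u-x)\|>1$.
\end{itemize}
\end{theorem}

\begin{corollary}[proof in the Appendix]\label{corcons}
Let $D=\nabla\psi$ be a bounded denoiser with $\psi\in C^1(\R^d)$, and let $\theta\in(0,1)$. There are $x\in S$ and $j$ such that, for $K=K_{\Omega_j}$ and $f=Kx$, the operator $T$ has a fixed point $u$ with $\|u-x\|>1$. In particular, this holds for the MMSE Gaussian denoiser of every compactly supported prior, at every noise level.
\end{corollary}

\subsection{Stratified random masks}

Theorem \ref{thmtwo} produces one bad signal. The next results concern the average case. For convex $F$, let $u_F$ be the minimizer of the noiseless energy. If there are several, we take the one of least norm. If there is none, the error counts as infinite.

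\begin{theorem}[proof in the Appendix]\label{thmstrat}
Divide $d=2n$ pixels into pairs. Let $X$ be uniform on $P^n$, with $P$ as in \eqref{pin}. Independently of $X$, let $\Omega$ be uniform among the masks that contain one pixel of each pair.
\begin{itemize}
\item[(a)] PnP recovers $P^n$ under all these masks, blockwise and with an absolute constant.
\item[(b)] For every coercive regularizer and every $\mu>0$, with probability at least $1/8$, the noiseless energy has a local minimizer that is wrong by more than $19$ in a missing pixel.
\item[(c)] For every convex regularizer and every $\mu>0$,
\[
\E\|u_F-X\|^2\ge\tfrac19\,\E\|X\|^2 .
\]
\end{itemize}
\end{theorem}

Thus convex regularization stays below a signal-to-noise ratio of $9.6$\,dB on this model, while that of PnP tends to infinity as $\sigma\to0$.

\subsection{Independent random masks}

Now let each pixel be observed independently with probability $p\in(0,1)$. A pair can be lost entirely, so larger blocks are needed. For $B$ a power of two, the classical doubling construction of skew-Hadamard matrices,
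\begin{equation}\label{double}
C_1=0,\qquad C_{2B}=\begin{pmatrix}C_B&C_B+I\\ C_B-I&-C_B\end{pmatrix},
\end{equation}
gives an antisymmetric matrix $C=C_B$ with off-diagonal entries $\pm1$ and $C^\T C=(B-1)I$. Put
\begin{equation}
L=\tfrac32\,pB,\qquad x_i=(LI+C)e_i,\qquad P_B=\{\pm x_1,\dots,\pm x_B\}\subset\R^B .
\end{equation}

\begin{theorem}[proof in the Appendix]\label{thmiid}
Suppose that $p^2B\ge20$ and $B^2e^{-p^2B/200}\le(1-p)/2$. Let $d=nB$, and let $X$ be uniform on $P_B^n$ and independent of $\Omega$. There is a family $\mathcal O$ of masks, of probability at least $1-dBe^{-p^2B/200}$, with the following properties.
\begin{itemize}
\item[(a)] PnP recovers $P_B^n$ under $\mathcal O$ blockwise, with a constant depending only on $p$ and $B$.
\item[(b)] For every convex regularizer and every $\mu>0$,
\[
\E\big[\|u_F-X\|^2\,\big|\,\Omega\in\mathcal O\big]\ge\frac{1-p}{60B^2}\,\E\|X\|^2 .
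\]
\end{itemize}
\end{theorem}

For large $d$, take $B$ between $800p^{-2}\log d$ and twice that. Then PnP is stable for all masks outside a set of probability $1/d$. Every convex regularizer has relative mean squared error at least $c_p/\log^2d$, where $c_p>0$ depends only on $p$.

\begin{remark}
For nonconvex $F$, the theorems concern local minimizers. This is unavoidable, since the indicator function of $S$ has the correct global minimizers. They do not exclude that a special initialization or a continuation scheme avoids the bad ones. For convex $F$, they bound the error of the solution itself.
\end{remark}

\section{Conclusion}\label{sec5}

A prior that is shared between forward operators can be strictly stronger as a monotone operator than as a function. With two masks, a pseudo-contractive denoiser can give stable recovery from every initialization where every coercive regularizer has a spurious local minimizer. With random masks, it can beat every convex regularizer by an unbounded factor in mean squared error. The gain comes from the antisymmetric part of the Jacobian, which pseudo-contractive training leaves free. The signal models were built for this purpose, and we make no claim about the size of the gain on natural images. We also leave open whether the factor $1/\log^2d$ for independent masks can be replaced by a constant.

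\section*{Appendix}

\section*{Proofs of lemmas and theorems}

We use three standard facts from \cite{bc}.
\begin{itemize}
\item[(F1)] Every monotone subset of $\R^d\times\R^d$ lies in the graph of a maximally monotone operator.
\item[(F2)] If $M_0$ is maximally monotone and $M=M_0+\kappa I$ with $\kappa>0$, then $(I+M/\beta)^{-1}$ is single-valued, everywhere defined, firmly non-expansive, and $\beta/(\beta+\kappa)$-Lipschitz.
\item[(F3)] If a proper lower semicontinuous convex function $E$ has minimizers, then the minimizer of $E+\varepsilon\|\cdot\|^2$ converges to the one of least norm as $\varepsilon\downarrow0$.
\end{itemize}
Theorems \ref{thmstrat}(c) and \ref{thmiid}(b) involve finitely many energies. By (F3), it suffices to prove them for strongly convex $F$. Then $F$ is coercive, and each energy has exactly one local minimizer.

\subsection*{Proof of Lemma \ref{lemcert}}
\begin{proof}
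By (C3), the pairs $(x,\,v(x,\Omega)+w-\kappa x)$ form a monotone set. Extend it to $M_0$ by (F1), and put $M=M_0+\kappa I$ and $D_\beta=(I+M/\beta)^{-1}$. Then $v(x,\Omega)+w\in M(x)$ whenever $w\perp V_x$ and $\|w\|\le\tau$.

The map $u\mapsto u-\theta K^\T(Ku-f)$ is non-expansive. By (F2), $T$ is a contraction with factor $\rho=\beta/(\beta+\kappa)$, so it has a unique fixed point $\hat u$. In \eqref{ish} we have $\|y^k-\hat u\|\le\|u^k-\hat u\|$, and hence
\[
\|u^{k+1}-\hat u\|\le\big(1-(1-\rho)\alpha_k\big)\|u^k-\hat u\| .
\]
Since $\sum_k\alpha_k=\infty$, the process converges.

Put $\nu=\beta\theta$ and $h=\hat u-x$. The fixed point equation says that $-\nu K^\T(Kh-\xi)\in M(\hat u)$. By (C1), $v(x,\Omega)=K^\T q$ with $\|q\|\le Q$. Let $h_\perp$ be the component of $h$ orthogonal to $V_x$, and choose an admissible $w$ with $\ip wh=\tau\|h_\perp\|$. Monotonicity of $M$ between $\hat u$ and $x$ gives
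\[
\tau\|h_\perp\|+\nu\|Kh\|^2\le\ip{\nu\xi-q}{Kh}\le\nu\eta\|Kh\|,\qquad \eta=\|\xi\|+Q/\nu .
\]
Therefore $\|Kh\|\le\eta$ and $\|h_\perp\|\le\nu\eta^2/(4\tau)$. Applying (C2) to $h-h_\perp$, we get
\[
\|h\|\le\|h_\perp\|+\Lambda\big(\|Kh\|+\|h_\perp\|\big)\le\Lambda\eta+(1+\Lambda)\frac{\nu\eta^2}{4\tau}.
\]
For $\nu=1/\sigma$ and $\|\xi\|\le\sigma$ we have $\eta\le(1+Q)\sigma$, which gives the claim.
\end{proof}

\subsection*{Proof of Proposition \ref{propone}}
\begin{proof}
Let $F(u)$ be the minimum of $\int\|Kx'\|^2\,d\pi(x')$ over probability measures $\pi$ on $S$ with mean $u$, and $+\infty$ if there is no such measure. This function is convex and has compact domain. It is lower semicontinuous by weak compactness.

Let $u$ minimize \eqref{energy} with $f=Kx$, and let $\pi$ attain $F(u)$. The energy of $u$ is at most $F(x)\le\|Kx\|^2$. Hence
\begin{align*}
\int\|Kx'-Kx\|^2\,d\pi(x')&=F(u)-\|Kx\|^2-2\ip{Kx}{Ku-Kx}\\
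&\le2\|Kx\|\,\|Ku-Kx\|-\frac\mu2\|Ku-Kx\|^2\le\frac{2\|Kx\|^2}{\mu}.
\end{align*}
The inverse of $K|_S$ is uniformly continuous. So $\pi$ concentrates at $x$ as $\mu\to\infty$, uniformly in $x$, and its mean $u$ converges to $x$.
\end{proof}

\subsection*{Proof of Lemma \ref{lemcycle}}
\begin{proof}
We first combine the two families of energies in one function:
\[
\Phi(y,z)=\min_{u=(a,b,c)}\ H(u)+\frac\mu2\|a-y\|^2+\frac\mu2\|b-z\|^2 .
\]
Since $H$ is proper, lower semicontinuous and coercive, it is bounded below, and the minimum is finite and attained. The function $\Phi-\frac\mu2(\|y\|^2+\|z\|^2)$ is finite and concave, so $\Phi$ is continuous. On a sublevel set of $\Phi$, the minimizing points $u$ and the differences $a-y$, $b-z$ are bounded. Thus $\Phi$ has bounded sublevel sets.

We claim that if $z$ is a local minimizer of $\Phi(y,\cdot)$, then $E^1_y$ has a local minimizer with $b=z$. Let $u=(a,b,c)$ attain $\Phi(y,z)$. For $z'$ near $z$,
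\[
E^1_y(u)+\frac\mu2\|b-z\|^2=\Phi(y,z)\le\Phi(y,z')\le E^1_y(u)+\frac\mu2\|b-z'\|^2 .
\]
This forces $b=z$. Then for $u'=(a',b',c')$ near $u$,
\[
E^1_y(u')\ge\Phi(y,b')\ge\Phi(y,z)=E^1_y(u),
\]
which proves the claim. The same holds for $\Phi(\cdot,y)$ and $E^2_y$, with $a$ in place of $b$.

For $t,t'\in\{r,s\}$ define
\[
\varphi(t,t')=\min\{\Phi(y,z):\ \ell(y)=t,\ \ell(z)=t'\}.
\]
Suppose that (i) fails for every $y$, and let $(y,z)$ attain $\varphi(r,r)$. The function $\Phi(y,\cdot)$ attains its minimum on the closed set $\{\ell\le s\}$. By the claim, no minimizer lies in the open set $\{\ell<s\}$. So $z$ is not a minimizer, and every minimizer $z'$ has $\ell(z')=s$. Hence
\[
\varphi(r,s)\le\Phi(y,z')<\Phi(y,z)=\varphi(r,r).
\]
If (ii) fails, we start from a point attaining $\varphi(r,s)$ and minimize in the first variable over $\{\ell\le s\}$. This gives $\varphi(s,s)<\varphi(r,s)$. If (iii) and (iv) fail, we minimize over $\{\ell\ge r\}$ in the second and first variable respectively. This gives $\varphi(s,r)<\varphi(s,s)$ and $\varphi(r,r)<\varphi(s,r)$. The four strict inequalities form a cycle, so they cannot all hold.
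\end{proof}

\subsection*{Proof of Theorem \ref{thmtwo}}
\begin{proof}
(a) For $z=(z',z'')\in\R^2$ and $y\in\R^n$, write $z\otimes y=(z'y,z''y,0)$. We use the following vectors in $\R^2$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$i$&1&2&3&4\\
\midrule
$z_i$&$(1,2)$&$(2,4)$&$(3,-1)$&$(4,-3)$\\
$g_i^1$&$(2,0)$&$(7,0)$&$(8,0)$&$(9,0)$\\
$g_i^2$&$(0,3)$&$(0,6)$&$(0,-2)$&$(0,-5)$\\
\bottomrule
\end{tabular}
\end{center}
For the signal $x=z_i\otimes y$, put $v(x,\Omega_k)=g_i^k\otimes y$ for $k=1,2$, and $V_x=z_i\otimes\R^n$. Then (C1) and (C2) hold with $Q=9$ and $\Lambda=5$. We check (C3) with $\tau=1/40$ and $\kappa=1/200$.

Let $x=z_i\otimes y$ and $x'=z_j\otimes y'$ have certificates $v=g\otimes y$ and $v'=g'\otimes y'$. With $t=\ip y{y'}\in[-1,1]$,
\begin{equation}\label{pair}
\ip{v-v'}{x-x'}=\ip g{z_i-tz_j}+\ip{g'}{z_j-tz_i}. \tag{A.1}
\end{equation}

Suppose that $i=j$. Then $w$ and $w'$ are orthogonal to $x-x'$. Since $\ip{g_i^k}{z_i}\ge2$, the value of \eqref{pair} is at least $4(1-t)$. Also $\|x-x'\|^2\le50(1-t)$, so (C3) holds.

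Suppose that $i\ne j$. The expression \eqref{pair} is affine in $t$, so it suffices to bound it at $t=\pm1$. Put $N_{ij}(t)=\min_k\ip{g_i^k}{z_i-tz_j}$. The sums $N_{ij}(t)+N_{ji}(t)$ are as follows.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
$(i,j)$&$(1,2)$&$(1,3)$&$(1,4)$&$(2,3)$&$(2,4)$&$(3,4)$\\
\midrule
$t=1$&$-6+7$&$-4+6$&$-6+25$&$-7+8$&$-14+18$&$-8+9$\\
$t=-1$&$6+21$&$3-2$&$-3+5$&$18-6$&$6-5$&$8+20$\\
\bottomrule
\end{tabular}
\end{center}
Each is at least $1$. As $\|x-x'\|\le10$, the left side of (C3) is at least $1-20\tau=1/2\ge\kappa\|x-x'\|^2$. Lemma \ref{lemcert} gives (a).

(b) The signals vanish on $\Omega_1\cap\Omega_2$. Put $H(u)=F(u)+\frac\mu2\|K_{\Omega_1\cap\Omega_2}u\|^2$. The noiseless energies of a signal $(a_0,b_0,0)$ are then $E^1_{a_0}$ and $E^2_{b_0}$. Apply Lemma \ref{lemcycle} with $\ell=\|\cdot\|$, $r=2$ and $s=3$. In each case the vector $y$ is the observed part of a signal $x\in S$.
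\begin{center}
\begin{tabular}{ccccc}
\toprule
case&mask&signal $x$&missing part of $x$&local minimizer\\
\midrule
(i)&$\Omega_1$&$(y,2y,0)$&$\|b_0\|=4$&$\|b\|<3$\\
(ii)&$\Omega_2$&$(-4y/3,y,0)$&$\|a_0\|=4$&$\|a\|<3$\\
(iii)&$\Omega_1$&$(y,-y/3,0)$&$\|b_0\|=1$&$\|b\|>2$\\
(iv)&$\Omega_2$&$(y/2,y,0)$&$\|a_0\|=1$&$\|a\|>2$\\
\bottomrule
\end{tabular}
\end{center}
In every case the error on the missing pixels exceeds $1$.
\end{proof}

\subsection*{Proof of Corollary \ref{corcons}}
\begin{proof}
Since $D$ is bounded, $\psi$ is Lipschitz and $F=\frac12\|\cdot\|^2-\psi$ is coercive. Apply Theorem \ref{thmtwo}(b) with $\mu=\theta/(1-\theta)$, and let $w$ be the local minimizer it provides. Its first order condition gives
\[
u:=D(w)=w+\mu K^\T(Kw-f).
\]
Thus $u=w$ on the missing pixels, and $\|u-x\|>1$. Moreover $Ku-f=(1+\mu)(Kw-f)$ and $\theta(1+\mu)=\mu$. Hence $u-\theta K^\T(Ku-f)=w$, and $T(u)=u$.

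The MMSE denoiser of a prior $\pi$ at noise level $s$ is the gradient of
\[
\psi(y)=s^2\log\int\exp\Big(\frac{\ip xy-\|x\|^2/2}{s^2}\Big)\,d\pi(x).
\]
Its values lie in the convex hull of the support of $\pi$, so it is bounded.
\end{proof}

\subsection*{Proof of Theorem \ref{thmstrat}}
\begin{proof}
(a) Give $x_1=(20,1)$ the certificates $(2,0)$ and $(0,1)$. Give $x_2=(-1,20)$ the certificates $(-1,0)$ and $(0,2)$. Give $-x_1$ and $-x_2$ their negatives. For antipodal signals, the left side of \eqref{margin} is at least $4$. For a pair $\pm x_1,\pm x_2$, it is at least
\[
\ip v{x_1}+\ip{v'}{x_2}-\big|\ip v{x_2}+\ip{v'}{x_1}\big|,
\]
where $v$ and $v'$ are certificates of $x_1$ and $x_2$. The four values are $19$, $80$, $2$ and $19$. Remark \ref{remfin} applies with $\gamma=2$.

(b) Choose one pair $(a,b)$ of pixels, and condition on the signal and the mask in all other pairs. Let $H$ be $F$ plus the data terms of the other pairs. Apply Lemma \ref{lemcycle} with one-dimensional $a$ and $b$, $\ell(t)=t$, $r=-1$ and $s=1$. Cases (i)--(iv) correspond to the signals $(-1,20)$, $(20,1)$, $(1,-20)$ and $(-20,-1)$, each with the pixel of modulus one observed. In each case the local minimizer is wrong by more than $19$ in the other pixel. So this happens for at least one of the eight equally likely choices of signal and mask in the pair.

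(c) Take $F$ strongly convex, so that the local minimizer in (b) is $u_F$. The argument applies to each of the $n$ pairs. Therefore
\[
\E\|u_F-X\|^2\ge\frac{361}{8}\,n\ge\frac{401}{9}\,n=\frac19\,\E\|X\|^2.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{thmiid}}
\begin{proof}
Call a block mask $\Omega\subset\{1,\dots,B\}$ \emph{good} if
\[
\big||\Omega|-pB\big|\le\frac{pB}{20}\qquad\text{and}\qquad\Big|\sum_{k\in\Omega}C_{ki}C_{kj}\Big|\le\frac{pB}{20}\quad\text{for all }i\ne j .
\]
The sums on the right have mean zero, because the columns of $C$ are orthogonal. By Hoeffding's inequality, each of the $1+B(B-1)/2$ conditions fails with probability at most $2e^{-p^2B/200}$. So a block mask is good except with probability $B^2e^{-p^2B/200}$. Let $\mathcal O$ consist of the masks that are good in every block. A union bound gives the stated probability.

(a) For good $\Omega$, put $m_i=|\Omega\setminus\{i\}|$. Since $pB\ge20$, we have $m_i\ge0.9\,pB$. Define
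\[
v(\pm x_i,\Omega)=\pm\frac1{m_i}K_\Omega^\T K_\Omega Ce_i .
\]
Then $\ip{v(x_i,\Omega)}{x_i}=1$. For $j\ne i$,
\[
\ip{v(x_i,\Omega)}{x_j}=\frac{L}{m_i}\,C_{ji}\mathbf 1_{j\in\Omega}+\frac1{m_i}\sum_{k\in\Omega}C_{ki}C_{kj}.
\]
The first term has modulus at most $5/3$, and the second at most $1/18$. Add the corresponding expression for $\ip{v(x_j,\Omega')}{x_i}$. Since $C_{ij}=-C_{ji}$, the two first terms have opposite signs whenever both are nonzero. The total therefore has modulus at most $5/3+1/9=16/9$. So the left side of \eqref{margin} is at least $2/9$ for a pair $\pm x_i,\pm x_j$, and it equals $4$ for an antipodal pair. Remark \ref{remfin} gives (a).

(b) Take $F$ strongly convex. Choose one block, and condition on the signal and the mask in the other blocks. Let $H$ be $F$ plus their data terms. For $x\in P_B$ and a block mask $\Omega$, let $u(x,\Omega)\in\R^d$ be the unique minimizer of
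\[
H(u)+\frac\mu2\|K_\Omega(\bar u-x)\|^2,
\]
where $\bar u$ is the restriction of $u$ to the block. Write $i(x)=i$ for $x=\pm x_i$, and put $\delta=0.4\sqrt{pB}$.

We claim that some $x\in P_B$ satisfies $\|\bar u(x,\Omega)-x\|>\delta$ for every good $\Omega$ that misses $i(x)$. Suppose not. Then every $x$ has a good mask $\Omega_x\not\ni i(x)$ such that $u_x=u(x,\Omega_x)$ satisfies $\|\bar u_x-x\|\le\delta$. Choose $x^*$ for which $H(u_{x^*})$ is largest. Put $\Omega=\Omega_{x^*}$, $m=|\Omega|$ and $P'=\{\pm x_j:j\in\Omega\}$.

Let $w\in\R^\Omega$ be a unit vector. The numbers $\ip w{K_\Omega x_j}$, $j\in\Omega$, are the entries of $(LI+C_{\Omega\Omega})^\T w$, where $C_{\Omega\Omega}$ is the principal submatrix of $C$. This submatrix is antisymmetric, so the vector has norm at least $L$. Using $m\le1.05\,pB$, we obtain
\[
\max_{x\in P'}\ip w{K_\Omega\bar u_x}\ge\frac L{\sqrt m}-\delta\ge\sqrt m=\|K_\Omega x^*\|\ge\ip w{K_\Omega x^*}.
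\]
As this holds for every $w$, some convex combination $z$ of the points $u_x$, $x\in P'$, has $K_\Omega\bar z=K_\Omega x^*$. Its data term in the block vanishes, and $H(z)\le H(u_{x^*})$ by convexity. Uniqueness gives $z=u_{x^*}$. But pixel $i(x^*)$ has modulus at most $1+\delta$ in $\bar z$, and at least $L-\delta$ in $\bar u_{x^*}$. Since $L>1+2\delta$, this is a contradiction, and the claim follows.

The signal in the claim has probability $1/(2B)$. Conditionally on being good, the block mask misses its index with probability at least $1-p-B^2e^{-p^2B/200}\ge(1-p)/2$. The conditional mean squared error in the block is therefore at least
\[
\frac{(1-p)\delta^2}{4B}=\frac{p(1-p)}{25}.
\]
Each block of $X$ has squared norm $L^2+B-1\le2.3\,p^2B^2$. The ratio is at least $(1-p)/(60B^2)$, and summing over the blocks proves (b).
\end{proof}

\end{document}
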